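# Regression Coefficient and Autoregressive Order Selection beyond the Root-n Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Tsai (2007) proved that a modified lasso has the oracle property in regression with autoregressive errors (REGAR), for fixed dimensions and strictly exogenous covariates. We show that their conclusion can fail once the number $d$ of nonzero coefficients reaches the order $\sqrt n$, even if the true model is known. We then construct a polynomial-time estimator that keeps the oracle property far beyond this point. It gives blocks of observations complex weights, derived from the zeros of a truncated exponential series, which cancel the bias up to a logarithmically growing order. The data are assumed to be stationary and weakly dependent, with Gaussian-type concentration, well-conditioned covariances and bounded coefficient norms. The $p$ covariates may react to past errors, and the candidate order may be any $q=o(n/\log n)$. If the number of true lags is bounded, a suitably tuned estimator selects the true model and has the oracle normal limit for every linear contrast, provided that $d\log(n+p)=o(n)$ and the nonzero coefficients exceed a constant multiple of $\{\log(n+p)/n\}^{1/2}$. For $p\ge n$ both orders are optimal. A diverging number $q_0$ of true lags is allowed if $q_0^2d\log(n+p)=o(n)$.

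**Key words:** Bias correction; Feedback; Lasso; Oracle property; REGAR

## 1 Introduction

Fitting a regression with autoregressive errors requires choosing both the covariates and the lags. Wang, Li and Tsai (2007) made the two choices at once, using a lasso with a separate penalty for each coefficient. Their main result, Theorem 3, gives a local minimizer the normal limit of the estimator that knows the true model. This is the oracle property of Fan and Li (2001). The theorem keeps all dimensions fixed and takes the covariates to be independent of the innovations.

Later work has let the dimensions grow. Nardi and Rinaldo (2011) treated autoregressions of increasing order, and Medeiros and Mendes (2016) proved oracle results for the adaptive lasso in large time series regressions. Basu and Michailidis (2015) obtained error bounds under serially correlated errors. For REGAR with $p>n$, Chronopoulos, Chrysikou and Kapetanios (2022) and Nobari and Gibberd (2024) studied feasible generalized least squares versions of the lasso. These start from a regression of the response on the covariates, which can be inconsistent when the covariates react to past errors. Debiased lasso methods for time series (Deshpande, Javanmard and Mehrabi, 2023; Adamek, Smeekes and Wilms, 2023) give normal limits when the sparsity is of smaller order than $\sqrt n$.

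Strong oracle theorems, such as that of Chen, Liao, Mei and Shi (2026), show that a penalized estimator equals least squares on the true model. In REGAR this route cannot give a centered normal limit beyond $d\asymp\sqrt n$, because least squares on the true model itself has a bias of order $d/n$.

Biases of this kind have been studied in problems without selection. Mikusheva and Sølvsten (2024) corrected the bias of linear regression with proportionally many regressors, under independent errors and linear feedback of finite duration. For independent observations, Lin et al. (2024) showed that jackknifed Z-estimators are asymptotically normal for $d$ up to about $n^{2/3}$, and Koltchinskii (2022) developed higher-order corrections. The widest range known to us for such corrections is that of Chang and Kuchibhotla (2026). They reach $d\log^2(en)=o(n)$ for projection parameters and precision matrices, with independent data and only four moments.

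In this article we obtain selection and the oracle limit together for REGAR. With a bounded number of true lags, the range is $d\log(n+p)=o(n)$. The data are dependent, the loss is not convex, and no model for the feedback is fitted. Our tail condition is stronger than that of Chang and Kuchibhotla (2026). The bias is removed inside the estimating equation, by deterministic complex weights. It therefore also disappears from the scores of the irrelevant variables, which is what permits selection at the smallest possible order of signal.

Section 2 defines the estimator, Section 3 states its properties, and Section 4 examines the algorithm. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Block-Weighted Lasso

We observe $w_t=(y_t,x_t')'\in\mathbb R^{p+1}$ for $t=1-q,\dots,n$, where $q\ge1$ and

$$y_t=x_t'\beta+e_t,\qquad e_t=\sum_{j=1}^q\phi_je_{t-j}+\epsilon_t. \tag{1}$$

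Put $\theta=(\beta',\phi')'$ and

$$\epsilon_t(\theta)=(y_t-x_t'\beta)-\sum_{j=1}^q\phi_j(y_{t-j}-x_{t-j}'\beta),\qquad g_t(\theta)=-\frac{\partial\epsilon_t(\theta)}{\partial\theta}.$$

These polynomials are also defined for complex $\theta$. A prime always means transposition without conjugation. The modified lasso of Wang, Li and Tsai (2007) minimizes

$$Q_n^*(\theta)=\sum_{t=1}^n\epsilon_t(\theta)^2+n\sum_{j=1}^{p+q}\lambda_j|\theta_j|. \tag{2}$$

We first change the score of (2). Let $M=\lceil\log n\rceil$, and let $z_1,\dots,z_M$ be the roots of $\sum_{i=0}^M(-M)^iz^{M-i}/i!$. For $M=2$ they are $1\pm\sqrt{-1}$.

**Lemma 1.** *The roots satisfy $|z_m|\le4$, $\sum_mz_m=M$, and $\sum_mz_m^i=0$ for $2\le i\le M$. Consequently, if $\xi_1,\dots,\xi_M$ are independent, identically distributed, centered random vectors with $M$ finite moments, then $\mathrm EP(\sum_mz_m\xi_m)=0$ for every homogeneous polynomial $P$ of degree between 1 and $M$.*

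The proof is in Appendix A. Cancelling moments by complex perturbations goes back at least to Stefanski (1989), for Gaussian noise. Complex coefficients with vanishing power sums are familiar from composition methods for differential equations (Castella et al., 2009), and the zeros of the truncated exponential were studied by Szegő (1924).

Given an integer gap $h\ge0$, let $n_1=\lfloor n/M\rfloor$ and form the blocks

$$I_m=\{(m-1)n_1+q+h+1,\dots,mn_1\},\qquad m=1,\dots,M.$$

Each has length $\ell=n_1-q-h$. Put $N=M\ell$. For each cyclic shift $\nu=1,\dots,M$, with subscripts of $z$ read modulo $M$, define

$$U_\nu(\theta)=\frac1N\sum_{m=1}^Mz_{m+\nu}\sum_{t\in I_m}g_t(\theta)\epsilon_t(\theta). \tag{3}$$

We next shrink each coefficient by its own amount, as (2) does. For $\lambda>0$, $A>2$ and $v\in\mathbb C$, let $\tau(0)=0$ and

$$\tau(v)=\frac v{|v|}\{|v|-\lambda(v)\}_+,\qquad \lambda(v)=\min\Big\{\lambda,\frac{(A\lambda-|v|)_+}{A-1}\Big\}.$$

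This is the firm shrinkage rule of Gao and Bruce (1997). It vanishes for $|v|\le\lambda$ and is the identity for $|v|\ge A\lambda$. For an integer $k\ge1$, the operator $\mathcal T$ applies $\tau$ to every coordinate and then keeps only the $k$ lag coefficients of largest modulus. If $k\ge q$, the last step does nothing.

Given a step size $\eta$ and an initial estimator $\bar\theta$, compute

$$\theta_\nu^{(0)}=\mathcal T(\bar\theta),\qquad \theta_\nu^{(i+1)}=\mathcal T\{\theta_\nu^{(i)}+\eta U_\nu(\theta_\nu^{(i)})\}. \tag{4}$$

The *block-weighted lasso* is

$$\hat\theta=\frac1M\sum_{\nu=1}^M\operatorname{Re}\theta_\nu^{(J)},\qquad J=\lceil\log^2n\rceil. \tag{5}$$

The complex weights remove the bias. Averaging over the shifts restores equal weights in the linear term, so no efficiency is lost.

It remains to choose $\bar\theta$. Let $W_t$ be the matrix with rows $w_t',\dots,w_{t-q}'$. For a matrix $\Gamma$ of the same shape, let $\|\Gamma\|_1$ be the sum of its absolute entries and $\|\Gamma\|_{2,1}$ the sum of the Euclidean norms of its rows. Among real matrices with a zero in the position of $y_t$, let $\bar\Gamma$ minimize

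$$\frac1n\sum_{t=1}^n(y_t-\langle\Gamma,W_t\rangle)^2+2\lambda\|\Gamma\|_1\quad\text{subject to}\quad\|\Gamma\|_{2,1}\le A. \tag{6}$$

This is a penalized form of the regression of Durbin (1960). We take $\bar\theta$ to be the fitted coefficients of $x_t,y_{t-1},\dots,y_{t-q}$.

## 3 Theoretical Properties

The dimensions, the true value $\theta^0$ and the law of the data may depend on $n$. Let $\mathcal S$ be the support of $\theta^0$. It consists of $p_0$ covariates and $q_0$ lags, and $d=p_0+q_0\ge1$. Write

$$L=\log(n+p),\qquad g_t=g_t(\theta^0),\qquad\Sigma=\mathrm E(g_tg_t'),\qquad\Sigma_0=\Sigma_{\mathcal{SS}}.$$

In the following conditions, $K\ge1$ does not depend on $n$.

**(R.1)** The process $w_t$ is strictly stationary. Given $x_t,w_{t-1},w_{t-2},\dots$, the innovation $\epsilon_t$ has mean 0 and constant variance $\sigma^2>0$.

**(R.2)** The data vector $w=(w_{1-q}',\dots,w_n')'$ is centered. For every real 1-Lipschitz function $f$ and every $u>0$, $P\{|f(w)-\mathrm Ef(w)|>u\}\le2\exp(-u^2/K)$.

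**(R.3)** We have $w_t=G(\zeta_t,\zeta_{t-1},\dots)$ for independent, identically distributed $\zeta_t$. Every coordinate of $w_t-\mathrm E(w_t\mid\zeta_t,\dots,\zeta_{t-h})$ has $L^2$ norm at most $n^{-6}$, and $(q+h)\log n=o(n)$.

**(R.4)** The covariance matrix of $(w_t',\dots,w_{t-q}')'$ has smallest eigenvalue at least $1/K$, and $\|\beta^0\|_2+\|\phi^0\|_1\le K$.

Condition (R.1) allows $\epsilon_t$ to affect all later covariates. Condition (R.2) holds for centered Gaussian processes with uniformly bounded spectral density. By Gaussian concentration, it also holds for centered nonlinear processes in which $\zeta_t$ is standard normal and the Lipschitz constants of $G$ in its arguments have a bounded sum.

For an example, let $\|\beta^0\|\le1$, $e_t=e_{t-1}/2+\epsilon_t$ and $x_t=\alpha e_{t-1}+\xi_t$, where $\|\alpha\|=1$ and all shocks are independent standard normal. The four conditions hold with $h=O(\log n)$ and any $q=o(n/\log n)$. Here $\mathrm E(x_te_t)=2\alpha/3$, so regressing $y_t$ on $x_t$ is inconsistent.

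### 3.1 The Modified Lasso

Call (1) the *reference model* when $q=1$, $\phi^0=1/2$, the errors are stationary, and the $x_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,1)$ are all independent. For fixed $p$, it meets every assumption of Wang, Li and Tsai (2007).

**Theorem 1.** *In the reference model, let $\beta_j^0=p^{-1/2}$ for all $j$, with $p\to\infty$ and $p=o(n)$. Suppose that $\sqrt n\max_j\lambda_j\to_p0$. If $\theta^*$ is a local minimizer of (2) with $\|\theta^*-\theta^0\|\to_p0$, then*

$$\sqrt n(\phi^*-\phi^0)=Z_n+\Big\{\frac3{10}+o_p(1)\Big\}\frac p{\sqrt n},\qquad Z_n\to_dN(0,3/4).$$

The proof is in Appendix E. In this model the oracle limit for $\phi^*$ holds if and only if $p=o(\sqrt n)$. The theorem includes $\lambda_j\equiv0$, so perfect selection followed by least squares does not help.

### 3.2 The Block-Weighted Lasso

The next theorem is the main result. Its constant $\eta_0$ depends only on $K$, while $A_0$ and $C_0$ depend only on $K$ and $\eta$.

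**Theorem 2.** *Assume (R.1)–(R.4). Fix $0<\eta\le\eta_0$ and $A\ge A_0$. Suppose that $k\ge\min(q,Aq_0)$ and*

$$\lambda\ge C_0\sqrt{L/n},\qquad k^2d\lambda^2\to0,\qquad\min_{j\in\mathcal S}|\theta_j^0|\ge(A+1)\lambda. \tag{7}$$

*Then the estimator defined by (3)–(6) has the following properties.*

*(a) $P(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta^0)\to1$, and $\|\hat\theta-\theta^0\|_\infty=O_p(\sqrt{L/n})$.*

*(b) For every deterministic sequence of unit vectors $c\in\mathbb R^d$,*

$$\sqrt n\,c'(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^0)=\frac1{\sqrt n}\sum_{t=1}^nc'\Sigma_0^{-1}g_{t,\mathcal S}\,\epsilon_t+o_p(1),$$

*and*

$$\frac{\sqrt n\,c'(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^0)}{(\sigma^2c'\Sigma_0^{-1}c)^{1/2}}\to_dN(0,1).$$

*(c) The limit in (b) is unchanged when $\sigma^2$ is replaced by $n^{-1}\sum_t\epsilon_t(\hat\theta)^2$ and $\Sigma_0$ by the selected submatrix of $n^{-1}\sum_tg_t(\hat\theta)g_t(\hat\theta)'$.*

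The proof is in Appendix D. Under the assumptions of Wang, Li and Tsai (2007), $\Sigma$ is block diagonal and $\sigma^2\Sigma_0^{-1}$ is exactly the covariance in their Theorem 3.

**Remark 1.** Take $\lambda=C_0\sqrt{L/n}$ and $k$ of order $q_0+1$. The growth condition in (7) becomes $(q_0+1)^2dL=o(n)$, which is $dL=o(n)$ for bounded $q_0$. The candidate order $q$ does not enter this condition. In the model of Theorem 1, the admissible range grows from $p=o(\sqrt n)$ to $p=o(n/\log n)$.

A standard Fano argument, of the kind used by Wainwright (2009), shows that these orders cannot be improved.

**Theorem 3.** *In the reference model, let $\beta^0$ have $p_0\ge1$ nonzero entries in unknown positions, all equal to $b_0>0$. Suppose that $p-p_0\to\infty$ and $b_0^2\le\log(p-p_0+1)/(10n)$. For large $n$, every selector has worst-case error probability at least $1/2$.*

The proof is in Appendix E. For $p\ge\max(n,2p_0)$, a signal of order $\sqrt{L/n}$ is therefore necessary. Since (R.4) forces $b_0\le K/\sqrt{p_0}$, it is also necessary that $p_0L=O(n)$.

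Finally, the stronger distributional conditions are needed only when the dimension grows.

**Theorem 4.** *Let $p$, $q$, $\theta^0$ and the process be fixed. Assume (R.1), ergodicity, $\mathrm E\|w_t\|^2<\infty$, and that $\Sigma$ is positive definite. Use (3)–(5) with $h=0$, $k=q$ and any consistent $\bar\theta$. Let $\lambda\to0$ and $n\lambda^2/\log n\to\infty$. If $\eta$ is small enough and $A$ is large enough given $\eta$, then $P(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta^0)\to1$ and $\sqrt n(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^0)\to_dN(0,\sigma^2\Sigma_0^{-1})$.*

The proof is in Appendix E. This covers the stationary setting of Wang, Li and Tsai (2007), whose least squares starting value is consistent there.

## 4 Algorithm

### 4.1 Local Contraction

With $a(\theta)=(1,-\phi')'$ and $b(\theta)=(1,-\beta')'$, we have $\epsilon_t(\theta)=a(\theta)'W_tb(\theta)$. The scores therefore depend on the data through four-linear forms. Put

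$$H_t(a,b,\tilde a,\tilde b)=(a'W_tb)(\tilde a'W_t\tilde b),\qquad H=\mathrm EH_t,$$

and

$$D_0=\frac1n\sum_{t=1}^nH_t-H,\qquad D^{[m]}=\frac1\ell\sum_{t\in I_m}H_t-H,\qquad D_\nu=\frac1M\sum_{m=1}^Mz_{m+\nu}D^{[m]}.$$

For any complex four-linear form $D$, define

$$\Psi_D(\theta)=-\tfrac12\nabla_\theta D\{a(\theta),b(\theta),a(\theta),b(\theta)\},\qquad V_D(\theta)=\theta+\eta\Psi_{H+D}(\theta).$$

Since $\sum_mz_m=M$, we have $U_\nu=\Psi_{H+D_\nu}$. Thus (4) iterates $\mathcal T\circ V_{D_\nu}$.

For a set $T$ of covariates and lags, let $\|D\|_T$ be the supremum of $|D|$ over complex unit arguments supported on the leading coordinate and the coordinates in $T$. Let $\mathcal B_T$ be the set of complex $\theta$ supported on $T$ with $\|\theta-\theta^0\|\le r$.

**Lemma 2.** *Assume (R.1), (R.2) and (R.4), and let $\eta\le\eta_0$. There are $\kappa<1$, $r\in(0,1]$ and $\delta_0>0$, depending only on $K$ and $\eta$, with the following property. If $T\supseteq\mathcal S$ and $\|D\|_T\le\delta_0$, then $\theta\mapsto V_D(\theta)_T$ is a $\kappa$-contraction of $\mathcal B_T$ into itself. For $T=\mathcal S$, its fixed point $\theta(D)$ is holomorphic on $\{\|D\|_{\mathcal S}<\delta_0\}$, and*

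$$\|\theta(D)-\theta^0\|\le C\|\Psi_D(\theta^0)_{\mathcal S}\|\le C'\|D\|_{\mathcal S}.$$

The proof is in Appendix B. The point $\theta(D_\nu)$ solves the weighted score equation on the true model. Appendix D shows that (4) converges to it geometrically, without knowledge of $\mathcal S$.

### 4.2 Initial Estimator

**Lemma 3.** *Under the conditions of Theorem 2, there is a constant $C_A$, depending only on $K$ and $A$, such that $\|\bar\theta-\theta^0\|^2\le C_A\lambda\sqrt d$ with probability tending to one.*

The proof is in Appendix B. Problem (6) is convex. Once it is solved and the $M$ roots are tabulated, (4) and (5) take $O\{n(p+q)\log^3n\}$ arithmetic operations.

## 5 Discussion

In REGAR, least squares on the true model can lose its oracle limit at $d\asymp\sqrt n$. Under (R.1)–(R.4), the limit itself remains attainable almost up to the point where selection becomes impossible, provided that the number of true lags is bounded.

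Three questions remain. First, we do not claim that the factor $q_0^2$ is optimal when $q_0$ diverges. Second, the tuning constants depend on $K$, on the dependence range and on a bound for $q_0$, and we have no theory for choosing them from the data. Third, in growing dimensions (R.2) excludes heavy tails, and (R.4) excludes covariates that are lags of order at most $q$ of the response or of other covariates.

## Appendix

Throughout, $n$ is large, and $C$ denotes constants depending only on $K$ and $\eta$. Condition (7) implies $k^2dL=o(n)$. We also have $q_0\le k$ and $N/n\to1$.

### Appendix A: Proof of Lemma 1

Let $s_M(u)=\sum_{i\le M}u^i/i!$. By the definition of the roots,

$$\prod_m(1-z_mu)=s_M(-Mu)=e^{-Mu}+O(u^{M+1}).$$

Taking logarithms near $u=0$ gives the power sums. For $|u|\le M/4$,

$$|e^u-s_M(u)|\le4^{-M}e^M<e^{-M/4}\le|e^u|,$$

so $s_M(u)\ne0$. Since $s_M(-M/z_m)=0$, it follows that $|z_m|\le4$.

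Let $f$ be a linear form, and let $\chi_i$ be the $i$th cumulant of $f(\xi_1)$, defined through the formal logarithm of its moment series. The $i$th cumulant of $f(\sum_mz_m\xi_m)$ is $\chi_i\sum_mz_m^i$. This vanishes for $i=1$ by centering, and for $2\le i\le M$ by the power sums. Hence the first $M$ moments vanish. The $i$th powers of linear forms span the homogeneous polynomials of degree $i$, which proves the last assertion. ∎

### Appendix B: Concentration Bounds and Proofs of Lemmas 2 and 3

We use the Hanson–Wright inequality of Adamczak (2015). For a vector $w$ satisfying (R.2), a real matrix $B$ and $x>0$, it gives

$$|w'Bw-\mathrm Ew'Bw|\le C(\|B\|_F\sqrt x+\|B\|x)$$

with probability at least $1-2e^{-x}$.

Let $I$ contain at most $n'$ time points, and let $\pi_t$ be deterministic complex weights with $|\pi_t|\le5/n'$. The linear map $w\mapsto(\langle\Gamma,W_t\rangle)_{t\in I}$ has operator norm at most $\|\Gamma\|_{2,1}$ and Frobenius norm at most $\sqrt{n'}\|\Gamma\|_F$. Hence, for real $\Gamma,\tilde\Gamma$ and $X_t=\langle\Gamma,W_t\rangle\langle\tilde\Gamma,W_t\rangle$,

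$$\Big|\sum_{t\in I}\pi_t(X_t-\mathrm EX_t)\Big|\le C\|\Gamma\|_{2,1}\Big(\|\tilde\Gamma\|_F\sqrt{\frac x{n'}}+\|\tilde\Gamma\|_{2,1}\frac x{n'}\Big) \tag{8}$$

with probability at least $1-4e^{-x}$.

Suppose that $T$ contains at most $3k$ lags. Unit arguments $a,b$ in the definition of $\|\cdot\|_T$ satisfy $\|ab'\|_{2,1}\le2\sqrt k$. Apply (8) on the product of $1/8$-nets of the four real unit spheres, which has at most $17^{2|T|+4}$ points. Passing to all real arguments costs a factor 2, and passing to complex arguments costs at most 16. With $\psi(u)=\sqrt u+u$ and $x\ge1$, we obtain

$$P\Big\{\|D\|_T>C\psi\Big(\frac{k(|T|+x)}{n'}\Big)\Big\}\le e^{-x}. \tag{9}$$

Here $n'=n$ for $D=D_0$ or $D_\nu$, and $n'=\ell$ for $D=D^{[m]}$.

*Proof of Lemma 2.* Condition (R.2) gives $\mathrm E\langle\Gamma,W_t\rangle^2\le C\|\Gamma\|_F^2$, so $H$ has norm at most $C$. For real $\Delta=(u',v')'$, we have $g_t'\Delta=\langle\Gamma_\Delta,W_t\rangle$, where

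$$\Gamma_\Delta=a(\theta^0)(0,u')+(0,v')'b(\theta^0)'.$$

The first row of $\Gamma_\Delta$ is $(0,u')$ and its first column is $(0,v')'$. Thus $\|\Delta\|\le\|\Gamma_\Delta\|_F\le C\|\Delta\|$. The eigenvalues of $\Sigma$ therefore lie in $[1/K,1/\eta_0]$ for a suitable $\eta_0=\eta_0(K)$. Similarly, $1/K\le\sigma^2\le C$.

The entries of $\nabla g_t$ are zero or, up to sign, lagged covariates. So (R.1) gives $\Psi_H(\theta^0)=0$ and $\nabla\Psi_H(\theta^0)=-\Sigma$. By multilinearity, on $\mathcal B_T$,

$$\|\{\nabla\Psi_{H+D}(\theta)+\Sigma\}_{TT}\|\le C(\|\theta-\theta^0\|+\|D\|_T),\qquad\|\Psi_D(\theta^0)_T\|\le C\|D\|_T. \tag{10}$$

Now $\|I-\eta\Sigma_{TT}\|\le1-\eta/K$. For small $r$ and $\delta_0$, the restricted Jacobian of $V_D$ thus has norm at most $\kappa=1-\eta/(2K)$ on the convex set $\mathcal B_T$. Decrease $\delta_0$ so that $\eta\|\Psi_D(\theta^0)_T\|\le(1-\kappa)r$. Then $\mathcal B_T$ is mapped into itself.

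The contraction principle gives the fixed point and its bound. The iterates started at $\theta^0$ are polynomials in $D$ and converge uniformly, so their limit is holomorphic. ∎

*Proof of Lemma 3.* Let $\Gamma^0$ be $-a(\theta^0)b(\theta^0)'$ with its leading entry replaced by zero. Then

$$y_t=\langle\Gamma^0,W_t\rangle+\epsilon_t,\qquad\|\Gamma^0\|_1\le C\sqrt d,\qquad\|\Gamma^0\|_{2,1}\le(1+K)^2.$$

Taking $A_0\ge(1+K)^2$ makes $\Gamma^0$ feasible. Every entry of $W_t$ other than $y_t$ is uncorrelated with $\epsilon_t$. Apply (8) with $x=5L$ to these entries, of which there are at most $e^{2L}$. If $C_0$ is large, their sample cross moments with $\epsilon_t$ are all at most $\lambda/2$ in modulus, with probability tending to one.

Put $\Delta=\bar\Gamma-\Gamma^0$. Comparing objective values in (6) gives

$$0\le\frac1n\sum_t\langle\Delta,W_t\rangle^2\le\lambda(3\|\Gamma^0\|_1-\|\bar\Gamma\|_1).$$

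Hence the middle term is at most $C\lambda\sqrt d$, and $\|\Delta\|_1\le C\sqrt d$. Also $\|\Delta\|_{2,1}\le2A$.

Call a matrix *simple* if it has at most $d$ nonzero entries, all in one row. Apply (8) with $x=CdL$, taking a union bound over supports and nets. With probability tending to one, the sample and population second moments differ by at most $C\sqrt{dL/n}$ on all pairs of simple matrices of unit Frobenius norm.

Split each row of $\Delta$ into groups of $d$ entries, in decreasing order of modulus. This writes $\Delta$ as a sum of simple matrices whose norms add up to at most $\|\Delta\|_{2,1}+\|\Delta\|_1/\sqrt d\le2A+C$. By (R.4),

$$\|\Delta\|_F^2/K\le C\lambda\sqrt d+C(2A+C)^2\sqrt{dL/n}.$$

The coordinates of $\bar\theta-\theta^0$ are entries of $\Delta$, and we may take $C_0\ge1$. The lemma follows. ∎

### Appendix C: Expansion of the Weighted Root

Let $c$ be either a real unit vector supported on $\mathcal S$, or the $j$th coordinate vector for some $j\notin\mathcal S$. Put $T=\mathcal S\cup\operatorname{supp}(c)$. In this appendix all forms are restricted to $T$, and $\|D\|$ means $\|D\|_T$. Define

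$$F_c(D)=c'\{V_D(\theta(D))-\theta^0\}.$$

In the first case, this is the error $c'\{\theta(D)-\theta^0\}$. In the second, it is $\eta$ times the score of the omitted variable $j$.

By Lemma 2, $F_c$ is holomorphic and bounded by 1 on $\|D\|<\delta_0$, and $F_c(0)=0$. Expand it as $\sum_{i\ge1}P_i$, with $P_i$ a homogeneous polynomial of degree $i$. Cauchy's estimate on complex lines gives, for all $D$ and $\tilde D$,

$$|P_i(D)|\le(\|D\|/\delta_0)^i,\qquad|P_i(D)-P_i(\tilde D)|\le(2/\delta_0)^i\max(\|D\|,\|\tilde D\|)^{i-1}\|D-\tilde D\|. \tag{11}$$

Differentiating the fixed point equation at $D=0$ gives

$$P_1(D)=\begin{cases}c_{\mathcal S}'\Sigma_0^{-1}\Psi_D(\theta^0)_{\mathcal S}&\text{in the first case},\\ \eta\{\Psi_D(\theta^0)_j-\Sigma_{j\mathcal S}\Sigma_0^{-1}\Psi_D(\theta^0)_{\mathcal S}\}&\text{in the second}.\end{cases} \tag{12}$$

Write $R=F_c-P_1$ and $\delta=C\{k(d+L)/n\}^{1/2}$, so that $\delta\to0$. Fix $\nu$, and let $\mathcal G$ be the set of data vectors for which $\|D_\nu\|\le\delta$ and $\|D_0\|\le\delta$. By (9), the constant in $\delta$ can be chosen so that $P(\mathcal G^c)\le2e^{-5L}$.

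**Lemma 4.** *Under the conditions of Theorem 2, there is a random variable $f$, equal to $R(D_\nu)$ on $\mathcal G$, such that for all $x\ge1$,*

$$P(|f|>C\rho_n\sqrt x)\le4e^{-x},\qquad\text{where }\rho_n=\frac{k\sqrt{d+L}}n=o(n^{-1/2}).$$

*The bound is uniform in $c$ and $\nu$.*

*Proof.* **Step 1: fluctuations.** Summing (11) over $i\ge2$ shows that $R$ is $C\delta$-Lipschitz and bounded by $C\delta^2\le1$ on $\|D\|\le\delta$. On $\mathcal G$, admissible unit arguments satisfy

$$\frac1n\sum_t|a'W_tb|^2=(H+D_0)(a,b,\bar a,\bar b)\le C,$$

where bars denote conjugates. For $w,\tilde w\in\mathcal G$, the vector $(a'(W_t-\tilde W_t)b)_t$ has norm at most $2\sqrt k\|w-\tilde w\|$. The weights in $D_\nu$ have modulus at most $5/n$, so the Cauchy–Schwarz inequality gives

$$\|D_\nu(w)-D_\nu(\tilde w)\|\le C\sqrt{k/n}\,\|w-\tilde w\|.$$

Thus $R(D_\nu)$ is a $C\rho_n$-Lipschitz function of the data on $\mathcal G$. Extend its real and imaginary parts to the whole space with the same Lipschitz constant, and truncate both to $[-1,1]$. Call the result $f$.

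By (R.2), $f-\mathrm Ef$ obeys the asserted bound. Since $\rho_n\ge1/n$ and $|\mathrm E(f1_{\mathcal G^c})|\le4n^{-5}$, it remains to prove

$$|\mathrm E\{R(D_\nu)1_{\mathcal G}\}|\le C/n. \tag{13}$$

**Step 2: independent blocks.** For each $m$, recompute $D^{[m]}$ after replacing all $\zeta_u$ with $u\le(m-1)n_1$ by independent copies, drawn afresh for each $m$. The resulting forms $\tilde D^{[m]}$ are independent and centered, with the common law of the $D^{[m]}$. Put $\tilde D_\nu=M^{-1}\sum_mz_{m+\nu}\tilde D^{[m]}$. Lemma 1 gives

$$\mathrm EP_i(\tilde D_\nu)=0,\qquad2\le i\le M. \tag{14}$$

For each $w_t$ entering $D^{[m]}$, the variables $\zeta_t,\dots,\zeta_{t-h}$ are unchanged. By (R.3), each of its coordinates changes by some $Y$ with $\|Y\|_{L^2}\le2n^{-6}$. If $X$ is any original or recomputed coordinate, the moment bounds implied by (R.2) give

$$\mathrm E(YX)^2\le\|Y\|_{L^2}\|YX^2\|_{L^2}\le Cn^{-6}.$$

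Each coefficient of the form therefore changes by at most $Cn^{-3}$ in $L^2$. There are at most $n^4$ coefficients, and the norm of a form is at most the Euclidean norm of its coefficients. Consequently,

$$(\mathrm E\|D_\nu-\tilde D_\nu\|^2)^{1/2}\le C/n. \tag{15}$$

**Step 3: the mean.** Integrating (9) gives

$$\mu:=(\mathrm E\|D^{[m]}\|^{2M})^{1/(2M)}\le C\psi\{k(d+M)/\ell\}\to0.$$

The limit holds because $\ell\sim n/M$, $kd\log n=o(n)$ and $k=o(\sqrt n)$. Both $\|D_\nu\|$ and $\|\tilde D_\nu\|$ have $L^{2M}$ norm at most $4\mu$. By (11), (14), (15) and the Cauchy–Schwarz inequality,

$$\sum_{i=2}^M|\mathrm EP_i(D_\nu)|\le\frac Cn\sum_{i\ge2}(2/\delta_0)^i(8\mu)^{i-1}\le\frac Cn.$$

Restricting to $\mathcal G$ changes this sum by at most

$$\sum_{i=2}^M\mathrm E\{|P_i(D_\nu)|1_{\mathcal G^c}\}\le P(\mathcal G^c)^{1/2}\sum_{i\ge2}(4\mu/\delta_0)^i\le Cn^{-5/2}.$$

On $\mathcal G$, the terms with $i>M$ total at most $\sum_{i>M}(\delta/\delta_0)^i\le n^{-2}$, because $\delta\to0$ and $M\ge\log n$. These three bounds prove (13). ∎

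### Appendix D: Proof of Theorem 2

**Step 1: the weighted roots are fixed points of (4).** We have $\Psi_{D_\nu}(\theta^0)=U_\nu(\theta^0)$. By (12), $P_1(D_\nu)$ is therefore a weighted sum of the centered variables $\epsilon_tg_t'\Delta$, for a deterministic real $\Delta$ supported on $T$ with $\|\Delta\|\le C$.

Apply (8) with $\Gamma=a(\theta^0)b(\theta^0)'$, $\tilde\Gamma=\Gamma_\Delta$ and $x=5L$. Here $\|\Gamma\|_{2,1}\le C$ and $\|\Gamma_\Delta\|_{2,1}\le C\sqrt k$. Since $kL=o(n)$, we get $|P_1(D_\nu)|\le C\sqrt{L/n}$, except with probability $4e^{-5L}$.

Combine this with Lemma 4 at $x=5L$, and take a union bound over the $M$ shifts and the $p+q$ coordinate vectors. Write $\theta_\nu^\circ=\theta(D_\nu)$. With probability tending to one, all the corresponding events $\mathcal G$ hold and

$$\max_\nu\|V_{D_\nu}(\theta_\nu^\circ)-\theta^0\|_\infty\le C_1\sqrt{L/n}\le\lambda/2,\qquad\max_\nu\|\theta_\nu^\circ-\theta^0\|\le C\delta, \tag{16}$$

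where we take $C_0\ge2C_1$.

On $\mathcal S$, the coordinates of $V_{D_\nu}(\theta_\nu^\circ)$ equal those of $\theta_\nu^\circ$ and exceed $A\lambda$ in modulus. Off $\mathcal S$, their moduli are at most $\lambda/2$. Hence

$$\tau\{V_{D_\nu}(\theta_\nu^\circ)\}=\theta_\nu^\circ. \tag{17}$$

**Step 2: a bound for $\mathcal T$.** The radial slope of $\tau$ is at most $A/(A-1)$, and $|\tau(v)|\le|v|$. So $\tau$ is $A/(A-1)$-Lipschitz on $\mathbb C$.

Suppose that $\theta^\circ=\tau(v^\circ)$ is supported on $\mathcal S$. Let $T$ contain $\mathcal S$, the support of $\mathcal T(v)$, and the lags retained by $\mathcal T$. We claim that

$$\|\mathcal T(v)-\theta^\circ\|\le\omega\|(v-v^\circ)_T\|,\qquad\omega=\frac A{A-1}\{1+(A-1)^{-1/2}\}. \tag{18}$$

If no true lag is discarded, this follows from the Lipschitz bound. Otherwise $k<q$, so $k\ge Aq_0$, and we argue as for hard thresholding (Jain, Tewari and Kar, 2014). Each discarded entry of $\tau(v)$ is no larger in modulus than any retained lag entry. At least $k-q_0$ retained lags lie outside $\mathcal S$, where $\theta^\circ$ vanishes. The discarded true lags thus have squared norm at most

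$$\frac{q_0}{k-q_0}\|(\tau(v)-\theta^\circ)_T\|^2\le\frac1{A-1}\|(\tau(v)-\theta^\circ)_T\|^2.$$

The triangle inequality proves (18). Choose $A_0$ so that $\omega\le2$ and $\kappa_1:=\omega\kappa<1$.

**Step 3: convergence.** Let $s=\lfloor c_0n/(kL)\rfloor$ for a small constant $c_0>0$. Then $d+k=o(s)$. Call $T\supseteq\mathcal S$ *small* if it contains at most $3s$ covariates and $3k$ lags. There are at most $e^{CsL}$ small sets. By (9) and a union bound, $c_0$ can be chosen so that, with probability tending to one, $\|D_\nu\|_T\le\delta_0$ for all $\nu$ and all small $T$.

By Lemma 3 and (16), there is a deterministic $\rho$ with $\rho^2=O(\lambda\sqrt d+\delta^2)$ that bounds $\|\bar\theta-\theta^0\|$ and every $\|\theta_\nu^\circ-\theta^0\|$, with probability tending to one. Condition (7) gives $k\rho^2\to0$, whereas $s\lambda^2\ge c_0/(2k)$. Thus eventually $4\rho\le r$ and $36\rho^2<s\lambda^2$.

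Work on these events and drop the subscript $\nu$. We show by induction that $\theta^{(i)}$ has fewer than $s$ nonzero covariate coefficients outside $\mathcal S$, and that

$$\|\theta^{(i)}-\theta^\circ\|\le3\rho\kappa_1^i. \tag{19}$$

For $i=0$, the number of such coefficients is at most $\rho^2/\lambda^2<s$. The distance bound follows from (18), applied with $\tau(\theta^0)=\theta^0$, and the triangle inequality.

Assume the claim for $i$. Let $\mathcal J$ be the set of covariates $j\notin\mathcal S$ with $|V_D(\theta^{(i)})_j|>\lambda$, and choose $\mathcal J'\subseteq\mathcal J$ of size $\min(|\mathcal J|,s)$. Let $T$ be the union of $\mathcal S$, the support of $\theta^{(i)}$, the set $\mathcal J'$, and the lags retained at step $i+1$. This set is small, and $\theta^{(i)},\theta^\circ\in\mathcal B_T$. By (16) and Lemma 2,

$$|\mathcal J'|\lambda^2/4\le\|\{V_D(\theta^{(i)})-V_D(\theta^\circ)\}_T\|^2\le\kappa^2\|\theta^{(i)}-\theta^\circ\|^2\le9\rho^2<s\lambda^2/4.$$

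Hence $|\mathcal J'|<s$, so $\mathcal J'=\mathcal J$ and $T$ contains the support of $\theta^{(i+1)}$. Now (17), (18) and the contraction bound give (19) for $i+1$.

At $i=J-1$, the right side of (19) is below $n^{-2}<\lambda/2$. For any $j\notin\mathcal S$, apply Lemma 2 on the small set $\mathcal S\cup\operatorname{supp}(\theta^{(J-1)})\cup\{j\}$. Together with (16), this gives $|V_D(\theta^{(J-1)})_j|<\lambda$. Every $\theta_\nu^{(J)}$ is therefore supported on $\mathcal S$ and lies within $n^{-2}$ of $\theta_\nu^\circ$. Part (a) follows from (16) and (7).

**Step 4: the limit law.** Extend $c$ by zeros off $\mathcal S$. Lemma 4 gives $\mathrm E|f|\le C\rho_n$ for each shift. The average of the $M$ remainders $R(D_\nu)$ is thus $O_p(\rho_n)$. For each $m$, we have $M^{-1}\sum_\nu z_{m+\nu}=1$. By (12),

$$c'(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^0)=\frac1N\sum_m\sum_{t\in I_m}Y_t+o_p(n^{-1/2}),\qquad Y_t=c'\Sigma_0^{-1}g_{t,\mathcal S}\,\epsilon_t.$$

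By (R.1), the $Y_t$ are martingale differences. Their variance $\sigma^2c'\Sigma_0^{-1}c$ is bounded away from zero and infinity. The difference between the average above and $n^{-1}\sum_{t\le n}Y_t$ has variance $O(1/N-1/n)=o(1/n)$. This proves the expansion in (b).

By (8), the average conditional variance of the $Y_t$ differs from its mean by $O_p(\sqrt{k/n})$. By (R.2), $\mathrm EY_t^4\le C$. The martingale central limit theorem completes the proof of (b).

For (c), each quadratic form of the estimated matrix is a sum of four values of $H+D_0$, and the variance estimator is one such value. On the event in (a), both estimation errors are therefore at most $C(\|D_0\|_{\mathcal S}+\|\hat\theta-\theta^0\|)=o_p(1)$, in operator norm for the matrix. Slutsky's theorem applies. ∎

### Appendix E: Proofs of Theorems 1, 3 and 4

*Proof of Theorem 1.* The process $w_t$ is Gaussian, with spectral density bounded above and below uniformly in $p$. So (R.1), (R.2) and (R.4) hold, and $\Sigma=\operatorname{diag}\{(5/4)I_p,4/3\}$.

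In this proof put $\delta=\sqrt{p/n}$, $\theta^*-\theta^0=(u',v)'$ and $\tilde x_t=x_t-x_{t-1}/2$. Define

$$\xi_1=\frac1n\sum_t\tilde x_t\epsilon_t,\qquad\xi_2=\frac1n\sum_t\tilde x_te_{t-1},\qquad\xi_3=\frac1n\sum_tx_{t-1}\epsilon_t.$$

By (9), $\|D_0\|_{\mathcal S}=O_p(\delta)$. At a local minimizer of (2),

$$\|\Psi_{H+D_0}(\theta^*)\|_\infty\le\max_j\lambda_j/2=o_p(n^{-1/2}).$$

Consistency and (10) then give $\|\theta^*-\theta^0\|=O_p(\delta)$ and $u=(4/5)\xi_1+o_p(\delta)$.

Since $\epsilon_t(\theta^*)=\epsilon_t-\tilde x_t'u-v(e_{t-1}-x_{t-1}'u)$, the score equation for $\phi$ reads

$$\Big\{\frac43+o_p(1)\Big\}v=\frac1n\sum_te_{t-1}\epsilon_t-u'\xi_2-u'\xi_3+u'\Big(\frac1n\sum_tx_{t-1}\tilde x_t'\Big)u+o_p(n^{-1/2}).$$

The matrix in parentheses is $-I_p/2+o_p(1)$ in operator norm.

Given the innovations, the $p$ rows of $\sqrt n(\xi_1,\xi_2,\xi_3)$ are independent, identically distributed, centered Gaussian triples. By the ergodic theorem, their covariance matrix converges in probability to a finite matrix with first row $(5/4,-1/2,-1/2)$. Hence $\|\xi_i\|=O_p(\delta)$ for each $i$, and

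$$\delta^{-2}(\xi_1'\xi_1,\ \xi_1'\xi_2,\ \xi_1'\xi_3)\to_p(5/4,-1/2,-1/2).$$

The three terms involving $u$ therefore total $\{2/5+2/5-2/5+o_p(1)\}\delta^2$. Finally, $n^{-1/2}\sum_te_{t-1}\epsilon_t\to_dN(0,4/3)$. Multiplying by $3\sqrt n/4$ gives the result. ∎

*Proof of Theorem 3.* Fix $p_0-1$ nonzero positions, and place the last one in any of the other $p-p_0+1$ positions. The precision matrix of $(e_0,\dots,e_n)$ has norm at most $9/4$. The Kullback–Leibler divergence between any two of these models is thus at most

$$\tfrac12\cdot\tfrac94\cdot2(n+1)b_0^2\le\tfrac9{20}\log(p-p_0+1).$$

Fano's inequality bounds the average error probability below by $11/20-\log2/\log(p-p_0+1)$. ∎

*Proof of Theorem 4.* Constants may now depend on the fixed law. The proof of Lemma 2 used (R.2) and (R.4) only to bound $H$, $\theta^0$, $\sigma^2$ and the eigenvalues of $\Sigma$. That lemma and (10) therefore apply with $T$ the full index set.

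By the $L^1$ ergodic theorem,

$$\mathrm E\max_\nu\|D_\nu\|_T\le4\mathrm E\|D^{[1]}\|_T\to0.$$

Martingale orthogonality gives $\mathrm E\|U_\nu(\theta^0)\|^2\le C/n$. Hence $\max_\nu\|U_\nu(\theta^0)\|=O_p(\sqrt{M/n})=o_p(\lambda)$. By Lemma 2,

$$\max_\nu\|V_{D_\nu}(\theta_\nu^\circ)-\theta^0\|\le C\max_\nu\|U_\nu(\theta^0)\|=o_p(\lambda).$$

So (17) holds with probability tending to one. As $\bar\theta$ is consistent, (18) and Lemma 2 give geometric convergence, with no need to track supports. As in Step 3 of Appendix D, each final iterate is supported on $\mathcal S$ and lies within $n^{-2}$ of $\theta_\nu^\circ$. Sign consistency follows.

By (10), uniformly in $\nu$,

$$(\theta_\nu^\circ-\theta^0)_{\mathcal S}=\Sigma_0^{-1}U_\nu(\theta^0)_{\mathcal S}+o_p(1)\|U_\nu(\theta^0)\|.$$

The average of $\|U_\nu(\theta^0)\|$ over $\nu$ is $O_p(n^{-1/2})$. Averaging over the shifts and restoring the gaps as in Step 4 gives

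$$\sqrt n(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^0)=\Sigma_0^{-1}n^{-1/2}\sum_tg_{t,\mathcal S}\epsilon_t+o_p(1).$$

The central limit theorem for stationary ergodic square-integrable martingale differences finishes the proof. ∎

## References

Adamczak, R. (2015) A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, **20**, no. 72.

Adamek, R., Smeekes, S. and Wilms, I. (2023) Lasso inference for high-dimensional time series. *J. Econometrics*, **235**, 1114–1143.

Basu, S. and Michailidis, G. (2015) Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, **43**, 1535–1567.

Castella, F., Chartier, P., Descombes, S. and Vilmart, G. (2009) Splitting methods with complex times for parabolic equations. *BIT*, **49**, 487–508.

Chang, W. and Kuchibhotla, A. K. (2026) Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

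Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026) Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Chronopoulos, I., Chrysikou, K. and Kapetanios, G. (2022) High dimensional generalised penalised least squares. arXiv:2207.07055.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023) Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Amer. Statist. Assoc.*, **118**, 1126–1139.

Durbin, J. (1960) Estimation of parameters in time-series regression models. *J. Roy. Statist. Soc. Ser. B*, **22**, 139–153.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, **96**, 1348–1360.

Gao, H.-Y. and Bruce, A. G. (1997) WaveShrink with firm shrinkage. *Statistica Sinica*, **7**, 855–874.

Jain, P., Tewari, A. and Kar, P. (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inf. Process. Syst.*, **27**.

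Koltchinskii, V. (2022) Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, **50**, 2386–2415.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Medeiros, M. C. and Mendes, E. F. (2016) $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors. *J. Econometrics*, **191**, 255–271.

Mikusheva, A. and Sølvsten, M. (2024) Linear regression with weak exogeneity. arXiv:2308.08958.

Nardi, Y. and Rinaldo, A. (2011) Autoregressive process modeling via the lasso procedure. *J. Multivariate Anal.*, **102**, 528–549.

Nobari, K. S. and Gibberd, A. (2024) $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

Stefanski, L. A. (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, **18**, 4335–4358.

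Szegő, G. (1924) Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, **23**, 50–64.

Wainwright, M. J. (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, **55**, 5728–5741.

Wang, H., Li, G. and Tsai, C.-L. (2007) Regression coefficient and autoregressive order shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, **69**, 63–78.
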